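# Recovering After Overwriting: Minimax POMDP OPE without Revealing or State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation in a POMDP with four hidden states can require exponentially many trajectories. Known guarantees avoid this through revealing, state coverage, or mixing. We give minimax bounds that use none of these assumptions. The *overwrite cost* $\Omega$ sums, over the $H$ steps, the largest change in target value caused by letting the logger act once. Under action overlap, with $S$ states per layer and an $m$-state logger, every target can be evaluated to accuracy $\varepsilon$ over a finite model class from $(SH/\varepsilon)^{O(1+Sm\Omega/\varepsilon)}\log|\mathcal M|$ trajectories. Lower bounds match the product $Sm\Omega/\varepsilon$ up to a logarithmic factor. For fixed $S,m,\varepsilon$, the minimax sample complexity is $\exp\Theta(\Omega\log(2H/\Omega))$. It is polynomial exactly when $\Omega$ is bounded and exponential exactly when $\Omega=\Theta(H)$. The proof rests on a transfer theorem: two POMDPs with close logs nearly agree under every policy that satisfies overlap, once a small fraction of its steps is handed to the logger. We also show that history coverage bounds $\Omega$ independently of $H$ for all soft memoryless targets. For memoryless policies, we give an estimator that needs no model class and runs in time polynomial in $H$.

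## 1 Introduction

Off-policy evaluation (OPE) estimates what a target policy would earn from trajectories collected by a different policy, the logger. Importance sampling does this in any environment, at a cost exponential in the horizon $H$. In a partially observable Markov decision process (POMDP), the main route to polynomial guarantees makes the hidden state visible. Logged histories must cover it, and logged futures must reveal it (Uehara et al., 2023; Zhang and Jiang, 2024, 2025).

Luo et al. (2026) and Jajoo (2026) show that this route fails for a logger with only three memory states. Their examples have bounded coverage and revealing coefficients, yet require exponentially many trajectories. The mechanism is overwriting: the logger resets a bit that the target carries to the end. Is this one obstruction among many, or is it what makes OPE with few hidden states hard?

Overwriting can be measured one step at a time. In the construction of Luo et al., a single logged action at any intermediate step can move the target's value by a constant. These effects sum to $\Theta(H)$. We call the sum the *overwrite cost* $\Omega$. If the target can recover from any logged action at the price of $O(1)$ of its $H$ unit rewards, then $\Omega=O(1)$. We prove that, for a bounded number of hidden and logger states, $\Omega$ determines the worst-case sample complexity.

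**Table 1.** Relationship to earlier results. All rows assume action overlap.

| Result | Logger / target | Further assumptions | Statistical statement |
|---|---|---|---|
| Zhang–Jiang (2025), Thm. 4 | Any / any | Coverage, single-step revealing | Polynomial |
| Zhang–Jiang (2025), Thm. 5 | Memoryless / any | Coverage, multi-step revealing | Polynomial |
| Luo et al., Thm. 2 | Any / memoryless | Coverage, common value representations | Polynomial in the representation cost |
| Luo et al., Thm. 1; Jajoo | Three-state / memoryless | Coverage, marginal revealing | Exponential lower bound |
| **This work** | Finite-state / any | Overwrite cost at most $\Omega$ | $\exp\Theta(\Omega\log(2H/\Omega))$ for fixed $S,m,\varepsilon$ |

Theorem 1 gives the upper bound. The kernels may change at every step, the observations may be uninformative, and the target may use its entire history. The estimator need not know $\Omega$.

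The main tool is Theorem 2, which holds for every pair of POMDPs. At a step where the spectrum of the logged beliefs has a gap, accumulated importance weights can be discarded at almost no cost. In a fixed dimension, each step has a gap at all but a few scales. At a typical scale, most steps therefore have a gap, and we let the logger act at the others. The overwrite cost pays for this substitution.

Theorem 3 shows that hidden states, logger states, and overwrite cost must multiply in the exponent. Theorem 4 returns to the coverage assumptions of Zhang and Jiang. With a finite-state logger, the exponential barrier disappears once a memoryless target gives every action probability bounded below. Theorem 5 removes the model class when both policies are memoryless.

## 2 Setting and overwrite cost

A model is a POMDP of horizon $H$ with at most $S$ states per layer and finite observation and action alphabets. Its kernels may depend on $h$. Each step runs $S_h\to O_h\to A_h\to S_{h+1}$. Let $\tau_h=(O_1,A_1,\ldots,O_h,A_h)$. Policies may depend on $(\tau_{h-1},O_h)$ and are defined at every history.

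The return is a known function $R(\tau_H)\in[0,1]$, so a sum of $H$ unit rewards is divided by $H$. Let $P_M^\pi$ be the law of $\tau_H$ and $J_M(\pi)$ the expected return. For the logger $\pi_b$ and target $\pi_e$, both known, abbreviate $P_b^M=P_M^{\pi_b}$ and $J_M=J_M(\pi_e)$. We use $\mathsf h(P,Q)^2=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

We assume action overlap:
$$
\pi_e(a\mid\tau,o)\le C_A\,\pi_b(a\mid\tau,o)\qquad\text{for all }\tau,o,a. \tag{1}
$$
This is weaker than Assumption A of Zhang and Jiang (2025), which requires $\pi_b\ge1/C_A$.

For a history $\tau$ and a continuation $f=(o_h,a_h,\ldots,o_t,a_t)$, let $\pi(f\mid\tau)$ be the product of the action probabilities along $f$. Write $\pi(\tau)=\pi(\tau\mid\varnothing)$. The logger has **memory $(m,K_0)$** if there is a label $\operatorname{mem}(\tau)\in[m]$, updated by a rule $\operatorname{mem}(\tau_h)=u_h(\operatorname{mem}(\tau_{h-1}),o_h,a_h)$, such that
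$$
\pi_b(f\mid\tau)\le K_0\,\pi_b(f\mid\tau') \tag{2}
$$
for all $f$ and all $\tau,\tau'$ with the same length and label. Put
$$
K=C_AK_0,\qquad D=2Sm .
$$

An $m$-state controller has memory $(m,1)$. The loggers of Luo et al. and Jajoo have memory $(3,1)$. Under Assumption A, a logger that reads only the last $W$ steps has memory $(1,C_A^W)$, whatever the observation alphabet.

Let $V_h^M(\tau)$ be the expected return when the target takes over at step $h$ after history $\tau$, with $V_{H+1}^M=R$. Define
$$
\omega_h(M)=\max_{\tau:\,P_b^M(\tau_{h-1}=\tau)>0}
\Big|\mathbb E_M^{\pi_b}\big[V_{h+1}^M(\tau_h)\mid\tau_{h-1}=\tau\big]-V_h^M(\tau)\Big|,
\qquad
\Omega_M=\sum_{h=1}^H\omega_h(M). \tag{3}
$$
Thus $\omega_h$ is the largest absolute advantage of one logged step. The **overwrite cost** $\Omega_M$ lies in $[0,H]$ and depends only on the observable process.

If each action changes the target's unnormalized return by at most $\mu$ in expectation, then $\Omega_M\le\mu$. This is the recoverability condition of imitation learning (Ross et al., 2011; Rajaraman et al., 2021). It does not require the state to mix.

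In the model $\mathsf M_0$ of Luo et al., a logged step after a run of $c_0$ actions moves the target value from $1/10$ to $3/10$. Hence $\Omega_{\mathsf M_0}\ge(H-2)/5$.

## 3 The checkpoint construction

Fix two models $M,N$ and a number $\gamma\in(0,1/2]$. Form the mixture POMDP that selects $M$ or $N$ by a hidden fair coin. Add a layer $H+1$ whose state records the coin, and pad every layer to $2S$ coordinates. In this section and Section 4.1, $\bar P$ and $\mathbb E$ refer to the logged law of this mixture.

For a history $\tau$ of length $h-1$, define $x(\tau)\in\mathbb R^{2S}$. Its entry $s$ is the probability of seeing the observations of $\tau$ and reaching $S_h=s$ when the actions of $\tau$ are forced. There are nonnegative matrices $B(f)$ with $x(\tau f)=B(f)x(\tau)$.

For any policy $\pi$, the sum of $\pi(f\mid\tau)B(f)$ over continuations of a fixed length is column stochastic. Hence
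$$
\sum_f\pi(f\mid\tau)\,\|B(f)y\|_1\le\|y\|_1\qquad(y\in\mathbb R^{2S}). \tag{4}
$$
The belief is $b(\tau)=x(\tau)/\|x(\tau)\|_1$. Since $\bar P(\tau)=\pi_b(\tau)\|x(\tau)\|_1$,
$$
\bar P(\tau)\,\pi_b(f\mid\tau)\,B(f)b(\tau)=\bar P(\tau f)\,b(\tau f), \tag{5}
$$
where zero-probability terms are read as zero.

For $2\le h\le H$, split the history Gram by logger memory:
$$
\Sigma_{h,i}=\mathbb E\big[b(\tau_{h-1})b(\tau_{h-1})^\top\mathbf 1\{\operatorname{mem}(\tau_{h-1})=i\}\big],\qquad i\in[m].
$$
These matrices may be singular. Let $\sigma_{h,1},\ldots,\sigma_{h,D}$ be the square roots of their $D$ eigenvalues. For each scale $j\ge1$, define
$$
Z_j=\{h\ge2:\ \sigma_{h,k}\in(\gamma^j,\gamma^{j-1}]\text{ for some }k\},
$$
$$
e_{h,j}=\sqrt{2S}\sum_{k:\,\sigma_{h,k}\le\gamma^j}\frac{\sigma_{h,k}}{\gamma^{j-1}},
\qquad
\Delta_j=\sum_{h=2}^He_{h,j}.
$$
The steps in $[H]\setminus Z_j$ are the **checkpoints** at scale $j$. Step $1$ is always a checkpoint. With $j$ fixed, put $\lambda=\gamma^{j-1}$. Let $\Pi_{h,i}$ be the orthogonal projection onto the eigenvectors of $\Sigma_{h,i}$ with eigenvalue greater than $\lambda^2$.

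**Lemma 1 (Checkpoints).**

(a) *Each step belongs to at most $D$ of the sets $Z_j$, and $\sum_j\Delta_j\le2\sqrt{2S}\,DH\gamma$.*

(b) *At a checkpoint $h\ge2$,*
$$
\Big(\mathbb E\big\|(I-\Pi_{h,\operatorname{mem}(\tau_{h-1})})\,b(\tau_{h-1})\big\|_1^2\Big)^{1/2}\le\lambda e_{h,j}.
$$

(c) *For all $y\in\mathbb R^{2S}$ and $i\in[m]$, there is a function $w$, supported on histories with label $i$, such that*
$$
\Pi_{h,i}y=\mathbb E[w(\tau_{h-1})b(\tau_{h-1})],\qquad(\mathbb Ew^2)^{1/2}\le\|y\|_1/\lambda .
$$

*Proof.* (a) The intervals $(\gamma^j,\gamma^{j-1}]$ are disjoint. For a fixed $\sigma>0$, the numbers $\sigma/\gamma^{j-1}$ with $\sigma\le\gamma^j$ form a geometric sequence. Its largest term is at most $\gamma$, so its sum is at most $2\gamma$.

(b) At a checkpoint, every discarded eigenvalue is at most $\gamma^{2j}$. Since $\|\cdot\|_1^2\le2S\|\cdot\|_2^2$, the expectation is at most
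$$
2S\sum_i\operatorname{tr}\big((I-\Pi_{h,i})\Sigma_{h,i}\big)
=2S\sum_{k:\,\sigma_{h,k}\le\gamma^j}\sigma_{h,k}^2\le(\lambda e_{h,j})^2 .
$$

(c) Put $z=\Pi_{h,i}y$ and $w(\tau)=\mathbf 1\{\operatorname{mem}(\tau)=i\}\,b(\tau)^\top\Sigma_{h,i}^+z$. Then $\mathbb E[wb]=z$ and $\mathbb Ew^2=z^\top\Sigma_{h,i}^+z\le\|y\|_2^2/\lambda^2$. ∎

The weight bound in (c) does not depend on how $y$ was reached. This is what prevents importance ratios from compounding.

## 4 Main upper bound

Let $\mathcal M$ be a finite class containing the true model $M^\star$, and put $\beta=\log(2|\mathcal M|/\delta)$. Given $n$ independent logged trajectories, keep the candidates whose log likelihood is within $\beta$ of the maximum. Among them, choose $\widehat M$ with the smallest overwrite cost, and return $\widehat J=J_{\widehat M}$.

**Theorem 1 (OPE without revealing or state coverage).** *Assume (1) and (2), and let every candidate have at most $S$ states per layer. Suppose $\Omega_{M^\star}\le\Omega$ for some $\Omega\in(0,H]$. Then $|\widehat J-J_{M^\star}|\le\varepsilon$ with probability at least $1-\delta$ whenever*
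$$
n\ \ge\ \frac{48K^2}{\varepsilon^2}\left(\frac{3K\sqrt S\,H}{\Omega}\right)^{32Sm\Omega/\varepsilon}\log\frac{2|\mathcal M|}{\delta}. \tag{6}
$$
*The guarantee holds simultaneously for all targets that satisfy these hypotheses.*

Only the true model needs a small overwrite cost. The proof first compares two models under a partly overridden target, then removes the overrides.

### 4.1 Transfer from the log to overridden policies

**Theorem 2 (Transfer).** *Let $M,N$ be any two models, and let $Z_j,\Delta_j$ be as in Section 3. Let $\pi$ be any policy with $\pi\le C_A\pi_b$ that equals $\pi_b$ at the steps in $Z_j$. Then*
$$
\operatorname{TV}(P_M^\pi,P_N^\pi)\le2K\Delta_j+2K\gamma^{1-j}\,\mathsf h(P_b^M,P_b^N). \tag{7}
$$

The sets $Z_j$ do not depend on $\pi$. If $j$ is uniform on $[L]$, each step is overridden with probability at most $D/L$.

*Proof.* We may assume $2K\Delta_j\le1$, since otherwise (7) is trivial.

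**One segment.** Let $s$ be a checkpoint. Let $t$ be the next checkpoint, or $H+1$ if there is none. Fix a history $\tau$ of length $s-1$. Suppose $z=\mathbb E[w(\tau_{s-1})b(\tau_{s-1})]$, where $w$ is supported on histories with label $\operatorname{mem}(\tau)$.

For any seminorms $\nu_1,\ldots,\nu_m$ on $\mathbb R^{2S}$, we claim that
$$
\sum_f\pi(f\mid\tau)\,\nu_{\operatorname{mem}(\tau f)}(B(f)z)
\le K(\mathbb Ew^2)^{1/2}\Big(\mathbb E\,\nu_{\operatorname{mem}(\tau_{t-1})}(b(\tau_{t-1}))^2\Big)^{1/2}, \tag{8}
$$
where $f$ covers steps $s,\ldots,t-1$.

Steps $s+1,\ldots,t-1$ lie in $Z_j$. For every $\tau'$ in the support of $w$, we therefore have
$$
\pi(f\mid\tau)\le C_A\pi_b(f\mid\tau)\le K\pi_b(f\mid\tau'),
\qquad\operatorname{mem}(\tau f)=\operatorname{mem}(\tau'f).
$$
Expand $z$, and apply the triangle inequality and (5). The left side of (8) is at most
$$
K\sum_{\tau',f}\bar P(\tau'f)\,|w(\tau')|\,\nu_{\operatorname{mem}(\tau'f)}(b(\tau'f)).
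$$
Cauchy–Schwarz proves the claim.

**Projection at each checkpoint.** For a family of vectors indexed by histories, write $\|y\|=\sum_\tau\|y(\tau)\|_1$. The exact family at step $h$ is $x_h^\pi(\tau)=\pi(\tau)x(\tau)$, and $\|x_h^\pi\|=1$.

Start with $y_1=z_1=x_1^\pi$. For consecutive $s,t$ as above, define
$$
y_t(\tau f)=\pi(f\mid\tau)B(f)z_s(\tau),
\qquad
z_t(\tau f)=\Pi_{t,\operatorname{mem}(\tau f)}\,y_t(\tau f)\quad(t\le H).
$$
By Lemma 1(c), each $z_s(\tau)$ has the form required in (8), with $(\mathbb Ew^2)^{1/2}\le\|y_s(\tau)\|_1/\lambda$. For $s=1$, take $w=1$.

Inequality (4) gives
$$
\|y_t-x_t^\pi\|\le\|z_s-x_s^\pi\|.
$$
For $t\le H$, apply (8) with $\nu_i(v)=\|(I-\Pi_{t,i})v\|_1$ and sum over $\tau$. Lemma 1(b) gives
$$
\|z_t-y_t\|\le Ke_{t,j}\|y_s\|.
$$
By induction, both $y_t$ and $z_t$ lie within $2K\sum_{h=2}^te_{h,j}\le1$ of $x_t^\pi$ at every checkpoint. Indeed, the hypothesis at $s$ gives $\|y_s\|\le2$, and the last two displays then give it at $t$. In particular,
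$$
\|y_{H+1}-x_{H+1}^\pi\|\le2K\Delta_j. \tag{9}
$$

**The terminal layer.** At layer $H+1$, let $\nu(v)=|v_M-v_N|$, where the two coordinates record the coin. Then $\nu\le\|\cdot\|_1$ and
$$
\sum_\tau\nu(x_{H+1}^\pi(\tau))=\operatorname{TV}(P_M^\pi,P_N^\pi).
$$
With $p=P_b^M$ and $q=P_b^N$,
$$
\mathbb E\,\nu(b(\tau_H))^2=\frac12\sum_\tau\frac{(p(\tau)-q(\tau))^2}{p(\tau)+q(\tau)}\le\mathsf h(p,q)^2 .
$$
Applying (8) to the last segment gives $\sum_\tau\nu(y_{H+1}(\tau))\le2K\mathsf h(p,q)/\lambda$. Together with (9), this proves (7). ∎

### 4.2 Removing the overrides

Let $\pi^Z$ follow the logger at steps in $Z$ and the target elsewhere. Telescoping, as in Kakade and Langford (2002), gives
$$
J_M(\pi^Z)-J_M=\sum_{h=1}^H\mathbb E_M^{\pi^Z}\big[V_{h+1}^M(\tau_h)-V_h^M(\tau_{h-1})\big].
$$
Terms with $h\notin Z$ vanish. By (1), every history reachable under $\pi^Z$ is reachable under the logger. Hence $|J_M(\pi^Z)-J_M|\le\sum_{h\in Z}\omega_h(M)$.

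Use this bound in both models with $Z=Z_j$, and compare the two overridden values by Theorem 2. Averaging over $j\in[L]$ and using Lemma 1(a) yields
$$
|J_M-J_N|\le\frac DL\Big(\Omega_M+\Omega_N+4\sqrt{2S}\,KH\gamma\Big)+2K\gamma^{1-L}\,\mathsf h(P_b^M,P_b^N).
$$
Suppose $\Omega_M,\Omega_N\le\Omega\le H$. Take $\gamma=\Omega/(3K\sqrt S\,H)$ and $L=\lceil8D\Omega/\varepsilon\rceil$. The first term is then at most $4D\Omega/L\le\varepsilon/2$, so
$$
|J_M-J_N|\le\frac\varepsilon2+2K\left(\frac{3K\sqrt S\,H}{\Omega}\right)^{16Sm\Omega/\varepsilon}\mathsf h(P_b^M,P_b^N). \tag{10}
$$

### 4.3 Likelihood reduction

Let $\Lambda_N$ be the likelihood ratio of $N$ to $M^\star$ on the sample, and let $\mathsf h_N=\mathsf h(P_b^{M^\star},P_b^N)$. Under $M^\star$, the mean of $\Lambda_N$ is at most $1$, and the mean of $\sqrt{\Lambda_N}$ is at most $e^{-n\mathsf h_N^2/2}$. Markov's inequality gives
$$
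\Pr(\Lambda_N>e^\beta)\le e^{-\beta},\qquad
\Pr(\Lambda_N\ge e^{-\beta})\le e^{-\beta}\quad\text{if }n\mathsf h_N^2\ge3\beta .
$$
With probability at least $1-\delta$, the model $M^\star$ is therefore kept, and every kept candidate has $\mathsf h_N^2\le3\beta/n$. This event does not depend on the target. On it, $\Omega_{\widehat M}\le\Omega_{M^\star}\le\Omega$, so (10) and (6) prove Theorem 1. ∎

## 5 When the bound is sharp

**Theorem 3 (Matching lower bounds).** *There are universal constants $c,C_0>0$ with the following property. Let $S\ge8$, $0<\varepsilon\le1/8$, and $\Omega\ge C_0\varepsilon$. Put $k=S\Omega/\varepsilon$, and suppose $mk\le H$.*

*There are two models with at most $S$ states per layer and two actions, a logger with memory $(m,1)$, and a constant target with $C_A=2$, such that both overwrite costs are at most $\Omega$. If*
$$
n\le c\,\varepsilon^{-2}\max\big\{(2H/k)^{ck},\ e^{cmk}\big\}, \tag{11}
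$$
*every estimator errs by more than $\varepsilon$ with probability at least $3/8$ in one of the two models.*

Consider all instances with $C_A=2$, logger memory $(m,1)$, and at most $2^H$ candidates, each with at most $S$ states per layer and cost at most $\Omega$. Let $n^\star$ be the least sample size that permits error $\varepsilon$ with probability $2/3$ in all of them.

**Corollary 1 (Minimax rate).** *Under the hypotheses of Theorem 3, for a universal $C$,*
$$
c\,\frac{Sm\Omega}{\varepsilon}-C\ \le\ \log(\varepsilon^2n^\star)\ \le\ C\,\frac{Sm\Omega}{\varepsilon}\log\frac H\varepsilon .
$$
*For fixed $S\ge8$, $m$, and $\varepsilon\le1/8$, and all large $H$,*
$$
\log n^\star=\Theta\Big(\Omega\log\frac{2H}{\Omega}\Big)\qquad\text{uniformly over }C_0\le\Omega\le H .
$$

*Proof.* Both upper bounds follow from (6), and the first lower bound follows from (11).

For the second lower bound, apply Theorem 3 with one memory state and cost $\min\{\Omega,\varepsilon H/S\}$. The resulting $k$ lies in $[\Omega,H]$. The function $x\log(2H/x)$ is concave, is at most $2H/e$, and equals $H\log2$ at $x=H$. Its value at $k$ is therefore at least $0.9$ times its value at $\Omega$. ∎

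The construction uses a function that changes little with any one input and has no low-degree component. Appendix A proves that it exists.

**Lemma 2.** *For every $r\ge1$, there is a symmetric function $g:\{\pm1\}^r\to[-1,1]$ with $g(1,\ldots,1)=1$ such that changing one coordinate changes $g$ by at most $52/r$, and the Fourier coefficients $\hat g(T)$ vanish for $|T|<r/32$.*

### 5.1 A sign that is gradually overwritten

Take $C_0=41600$, $r=\lfloor S/4\rfloor-1$, and $q=\lfloor\Omega/(C_0\varepsilon)\rfloor$. Then $S/12\le r\le S/4$ and
$$
\frac{k}{24C_0}\le rq\le\frac k{4C_0}. \tag{12}
$$

The actions are $\pm1$, and the target always plays $+1$. Observations are blank until $O_H$ reveals a hidden sign $Y$. The return is $(1+Y)/2$. Initially $Y$ has mean $4\varepsilon$ in one model and $-4\varepsilon$ in the other. All kernels are common.

The episode begins with $q$ blocks, each containing $r$ cells of $\ell$ steps. Later actions have no effect and are logged uniformly. Each cell turns its actions into a hidden sign $X$ using fresh randomness. At the end of a block, $Y$ is multiplied by a fresh sign with mean $g(X_1,\ldots,X_r)$. We use two cell designs.

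* **Sampling.** Take $\ell=\lceil2H/k\rceil$. The sign $X$ is the action at a uniformly random position of the cell. If no position has been selected before position $i$, it is selected with probability $1/(\ell-i+1)$. The logger is uniform.
* **Weak reset**, for $m\ge2$. Take $\ell=400m$ and $\rho=1-2^{-1/(m-1)}\le2/m$. The sign starts at $+1$, and each action $-1$ sets it to $-1$ with probability $\rho$. In each cell, the logger acts uniformly until it has played $-1$ exactly $m-1$ times, and then plays $+1$. It uses $m$ memory states.

By (12), $rq\ell<H$ in both designs. Since $g$ is symmetric, the state need only store $Y$, the number of positive signs in the current block, and one bit for the current cell. This takes $4(r+1)\le S$ states.

Given the actions of a block, let $x_i$ be the mean of $X_i$, and put
$$
G=\mathbb E[g(X_1,\ldots,X_r)\mid\text{actions}]=\sum_T\hat g(T)\prod_{i\in T}x_i .
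$$
The terminal sign has conditional mean $\pm4\varepsilon\,G_1\cdots G_q$. Under the target, every $X_i$ equals $1$. The two target values are therefore $1/2\pm2\varepsilon$.

### 5.2 Overwrite cost and testing reduction

In both designs, changing one action changes $\Pr(X_i=1)$ by at most $800/\ell$. It therefore changes one factor $G$ by at most $C_0/(r\ell)$. The logger departs from the target with probability at most $1/2$. Thus $\omega_h\le C_0\varepsilon/(r\ell)$ at each of the $rq\ell$ active steps, and $\omega_h=0$ elsewhere. Both costs are at most $C_0\varepsilon q\le\Omega$.

Under either logger, the actions in different cells are independent. For sampling cells, $x_i$ has mean zero and variance $1/\ell$. Hence
$$
\mathbb EG^2=\sum_T\hat g(T)^2\ell^{-|T|}\le\ell^{-r/32}.
$$

For weak-reset cells, $x_i=2(1-\rho)^{m-1}-1=0$ whenever the logger completes its $m-1$ resets. By Hoeffding's inequality, it fails to do so with probability at most $e^{-\ell/8}=e^{-50m}$. Moreover, $G=0$ unless at least $r/32$ cells fail. Therefore
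$$
\mathbb EG^2\le2^re^{-50mr/32}\le e^{-mr}.
$$

The action law is the same in both models. Bounding the Bernoulli KL divergence by $\chi^2$ gives
$$
D_{\rm KL}(P_b^+\Vert P_b^-)\le\tfrac{256}3\,\varepsilon^2(\mathbb EG^2)^q .
$$
Use the design with the smaller bound, or the sampling design when $m=1$. By (12) and $\ell\ge2$, condition (11) with small enough $c$ makes the divergence of $n$ trajectories at most $1/8$. Pinsker's inequality bounds their total variation by $1/4$.

An $\varepsilon$-accurate estimate identifies the model by comparison with $1/2$. The two failure probabilities therefore sum to at least $3/4$. This proves Theorem 3. ∎

## 6 Soft targets and unknown models

In this section the target is memoryless and the return is additive:
$$
R=\sum_h\alpha_hr_h(O_h,A_h),\qquad r_h\in[0,1],\quad\alpha_h\ge0,\quad\sum_h\alpha_h=1 .
$$
This includes terminal and average rewards. Let $v_h(s)$ be the target's remaining value from state $s$, with $v_{H+1}=0$. The statewise overwrite cost is
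$$
\bar\Omega=\sum_h\max_{s,\tau}\Big|\mathbb E^{\pi_b}\big[\alpha_hr_h+v_{h+1}(S_{h+1})\mid S_h=s,\tau_{h-1}=\tau\big]-v_h(s)\Big|,
$$
where the kernels define the conditional expectation for every $(s,\tau)$. Averaging over the belief gives $\Omega_M\le\bar\Omega$.

### 6.1 Coverage limits overwriting

The target of Luo et al. never takes a reset action. The next result concerns soft targets, which take each logged action with comparable probability.

**Theorem 4 (Soft targets).** *Suppose $\pi_b/\kappa\le\pi_e\le\kappa\pi_b$.*

(a) *If the target visits each state in layers $h<H$ with probability at least $\rho$, then $\bar\Omega\le\kappa(1+\rho^{-2})$.*

(b) *If the logger visits each such state with probability at least $1/C$, then (a) holds with $\rho=e^{-4\kappa^2C}$.*

Appendix B gives the proof. Neither bound depends on $H$ or requires mixing.

**Corollary 2 (No revealing for soft targets).** *Fix $S,m,K_0,\eta,\varepsilon$ and the constants $C_A,C_H$ in Assumptions A and C of Zhang and Jiang (2025). Then $H^{O(1)}\log(2|\mathcal M|/\delta)$ trajectories suffice to evaluate, simultaneously, all memoryless targets that give every action probability at least $\eta$.*

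*Proof.* Assumption C bounds the least eigenvalue of the true model's history Gram below by $1/C_H$ for $h<H$. Each logged state probability is at least the corresponding diagonal entry, hence at least $1/C_H$. Apply Theorem 4 with $\kappa=\max\{C_A,1/\eta\}$, and then Theorem 1. ∎

### 6.2 Evaluation without a model class

**Theorem 5 (Polynomial time).** *Let both policies be memoryless and satisfy (1). Let the unknown model have at most $S$ states per layer and $\bar\Omega\le\Omega\le H$. For $\varepsilon\in(0,1)$, put $U=2SH/\varepsilon$ and $Q=S(1+\Omega/\varepsilon)$.*

*Given these bounds, an algorithm estimates the target value within $\varepsilon$, with probability at least $1-\delta$, using $(C_AU)^{O(Q)}\log(2/\delta)$ trajectories and $(C_AU)^{O(S^2Q)}\log(2/\delta)$ operations.*

Operations are counted in exact real arithmetic with singular value decompositions. The algorithm reads only the return and the $H$ importance ratios of each trajectory, so the observation alphabet plays no role. It estimates the values of policies that use the target at $O(Q)$ steps, and fits a low-cost model to them by dynamic programming. Appendix C gives the proof.

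## 7 Related work

Uehara et al. (2023) and Zhang and Jiang (2024, 2025) obtain polynomial bounds from coverage and revealing. Luo et al. (2026, Thm. 2) replace revealing by value representations common to all candidates. Zhu and Lu (2026) measure coverage on a discretized belief space. When their assumptions hold, these results can be much stronger than Theorem 1. Ours applies when the history and future Grams are singular. The lower bounds of Luo et al. and Jajoo lie at the endpoint $\Omega=\Theta(H)$, and their mechanism motivated definition (3).

Several results avoid revealing through other structure. Hu and Wager (2023) use mixing to truncate importance weights. Sekhari et al. (2021) obtain $H^{O(d)}$ bounds for memoryless policies in rank-$d$ MDPs, using a linear recurrence that comes from time homogeneity. Kwon et al. (2024) use checkpoints and segmented policies in latent MDPs, where the hidden context never changes. Theorem 2 allows arbitrary time-varying hidden transitions.

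Zhao and Qin (2026) also analyze policies that combine logger and target actions. They work in fully observed MDPs under occupancy coverage and linear realizability. Projection onto the dominant eigenspace of a Gram is classical in model reduction (Moore, 1981), and finding a spectral gap by pigeonhole is a standard device. The step specific to Theorem 2 is to hand the times without a gap to the logger.

Theorem 4(a) is an analogue of the weight lemma for regular branching programs (Braverman et al., 2014). Part (b) compares masses of sets in the manner of Lovász and Simonovits (1990). Theorem 5 uses the tensor-train decomposition of Oseledets (2011), and dynamic programming over nets as in Aharonov et al. (2010) and Schuch and Cirac (2010).

## 8 Discussion and conclusion

At fixed accuracy and action overlap, an exponential OPE barrier needs many hidden states, a logger with large memory, or a target that cannot recover from logged actions. The three enter through one product, $Sm\Omega/\varepsilon$. With few hidden and logger states, overwriting is the only source of the barrier.

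The polynomial degree can be large, and Theorem 3 shows that this is unavoidable in the worst case. Some questions remain. A logarithmic gap persists when $m$ grows. The weak-reset logger satisfies (1) but lacks full action support, so we do not determine the dependence on $m$ under Assumption A. We also do not know whether Theorem 5 extends to targets with unrestricted memory.

### AI use statement

An AI system developed the results and wrote this paper.

### Reproducibility statement

All results are analytic, and no numerical checks were run. Beyond textbook tools, the proofs use two published results, which are stated in Appendices A and C.

## Appendix A. A slowly varying function of high degree

We prove Lemma 2. Let $\bar x$ be the average of the coordinates. For $r\le32$, take $g(x)=\bar x$.

For $r>32$, put $g_0(x)=\max\{0,2\bar x-1\}$, $E=\{\bar x>1/2\}$, and $\eta=e^{-r/32}<1/2$. Under the uniform measure, Hoeffding's inequality gives $\Pr(E)\le e^{-r/8}$.

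Every polynomial $p$ of degree at most $d$ on the cube satisfies $\|p\|_2\le e^d\|p\|_1$ (O'Donnell, 2014, Thm. 9.22). If $\deg p<r/32$, Cauchy–Schwarz therefore gives $\mathbb E|p|\mathbf 1_E\le\eta\,\mathbb E|p|$. Consequently,
$$
|\mathbb E\,pg_0|\le\mathbb E|p|\mathbf 1_E\le2\eta\,\mathbb E|p|\mathbf 1_{E^c}.
$$
By Hahn–Banach, there is a function $u$ supported on $E^c$, with $|u|\le2\eta$, such that $\mathbb E\,pu=\mathbb E\,pg_0$ for all these $p$. Averaging over coordinate permutations makes $u$ symmetric.

Set $g=g_0-u$. Its Fourier coefficients of degree below $r/32$ vanish. The two terms have disjoint supports, so $|g|\le1$ and $g(1,\ldots,1)=1$. Since $r\eta\le32/e<12$, one coordinate changes $g$ by at most $4/r+4\eta\le52/r$. ∎

## Appendix B. Proofs for soft targets

### B.1 Target coverage bounds the cost

Fix $t$, and let $f_t(s)=\mathbb E^{\pi_e}[r_t\mid S_t=s]$. Under the target, the states form a Markov chain. Thus $X_h^t=\mathbb E^{\pi_e}[f_t(S_t)\mid S_h]$, for $h\le t$, is a martingale in $[0,1]$. Let $(\tilde S_h,\tilde X_h^t)$ be an independent copy, and put $\Phi_h=\mathbb E|X_h^t-\tilde X_h^t|\in[0,1]$.

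Condition on $(S_h,\tilde S_h)$. By Jensen's inequality, the conditional mean of $|X_{h+1}^t-\tilde X_{h+1}^t|$ is at least $|X_h^t-\tilde X_h^t|$.

When $S_h=\tilde S_h=s$, the latter is zero. Applying Jensen only to the copy then gives the stronger lower bound $\mathbb E^{\pi_e}[|X_{h+1}^t-X_h^t|\mid S_h=s]$. This event has probability at least $\rho^2$, so
$$
\sum_{h<t}\max_s\mathbb E^{\pi_e}\big[|X_{h+1}^t-X_h^t|\mid S_h=s\big]\le\rho^{-2}\sum_{h<t}(\Phi_{h+1}-\Phi_h)\le\rho^{-2}. \tag{13}
$$

Now write
$$
\alpha_hr_h+v_{h+1}(S_{h+1})-v_h(S_h)=\alpha_h\big(r_h-f_h(S_h)\big)+\sum_{t>h}\alpha_t\big(X_{h+1}^t-X_h^t\big).
$$
Given $(s,\tau)$, the mean absolute value of this expression under the logger is at most $\kappa$ times that under the target. Maximizing over $(s,\tau)$, summing over $h$, and using (13) proves Theorem 4(a).

### B.2 Logger coverage gives target coverage

Let $\mu_h$ and $d_h$ be the state marginals of the logger and the target. Put $\lambda=4\kappa^2C$ and $\varphi(x)=(e^{\lambda x}-1)/(e^\lambda-1)$. We prove by induction that
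$$
d_h(G)\ge\varphi(\mu_h(G))\qquad\text{for every set of states }G. \tag{14}
$$
Since $\varphi(1/C)\ge e^{-\lambda}$, this implies Theorem 4(b). The case $h=1$ follows from $d_1=\mu_1$ and $\varphi(x)\le x$ on $[0,1]$.

Fix $G$ in layer $h+1$. Let $q_s$ and $p_s$ be the probabilities of $S_{h+1}\in G$ given $S_h=s$, under the logger and the target respectively. The action-ratio bounds hold at every history, so $p_s\ge q_s/\kappa$ and $1-p_s\le\kappa(1-q_s)$. Thus $p_s\ge\psi(q_s)$, where
$$
\psi(u)=\max\{u/\kappa,\ 1-\kappa(1-u)\},\qquad\psi(0)=0,\quad\psi(1)=1,\quad\psi'\in[1/\kappa,\kappa].
$$

Put $x(u)=\mu_h\{s:q_s>u\}$, so that $\int_0^1x=\mu_{h+1}(G)$. The induction hypothesis gives
$$
d_{h+1}(G)\ge\int_0^1\psi'(u)\,d_h\{s:q_s>u\}\,du\ge\int_0^1\psi'(u)\varphi(x(u))\,du .
$$
Let $y=x-\int x$. Since $\int\psi'=1$, it remains to show $\int\psi'\,(e^{\lambda y}-1)\ge0$. For this it suffices that
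$$
\int(e^{\lambda y}-1)_+\ \ge\ \kappa^2\int(1-e^{\lambda y})_+ . \tag{15}
$$

Write $t=\int y_+=\int y_-$. The sets defining $x$ are nested, so distinct values of $y$ differ by at least $1/C$. One of two cases must therefore hold.

* All positive values of $y$ are at least $1/(2C)$. At those values, $e^{\lambda y}-1\ge(\lambda y)^2/2\ge\kappa^2\lambda y$. The left side of (15) is then at least $\kappa^2\lambda t$, and the right side is at most $\kappa^2\lambda t$.
* All negative values of $y$ are at most $-1/(2C)$. The set $\{y<0\}$ then has measure at most $2Ct$. The right side of (15) is at most $2\kappa^2Ct$, and the left side is at least $\lambda t$.

This proves (15), and hence (14). ∎

## Appendix C. The estimator without a model class

We prove Theorem 5.

### C.1 A two-action description

A *scheme* consists of an initial distribution $\nu$ on $[S]$ and, for each $h$ and $a\in\{0,1\}$, a row-stochastic matrix $T_h(a)$ and a vector $\rho_h(a)\in[0,1]^S$. For $\xi\in\{0,1\}^H$, define
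$$
u_{H+1}=0,\qquad u_h(\xi)=\alpha_h\rho_h(\xi_h)+T_h(\xi_h)u_{h+1}(\xi),\qquad F(\xi)=\nu^\top u_1(\xi).
$$
Write $v_h=u_h(\mathbf 1)$. The scheme's cost is $\sum_h\|\alpha_h\rho_h(0)+T_h(0)v_{h+1}-v_h\|_\infty$.

The true model defines a scheme of cost $\bar\Omega$, with $a=0$ for the logger and $a=1$ for the target. Smaller layers are padded with copies of existing states. Its function $F^\star(\xi)$ is the value of using the target exactly where $\xi_h=1$. We want $F^\star(\mathbf 1)$.

Conversely, a scheme defines a POMDP of horizon $H+1$, with $S+2$ states and actions $\xi_h$. At step $h$, it stops with probability $\alpha_h/\sum_{t\ge h}\alpha_t$, where $0/0=1$. On stopping in state $s$, it stores a bit with mean $\rho_h(\xi_h)(s)$ in an absorbing state. Otherwise it moves by $T_h(\xi_h)$.

Only the stored bit is observed, at the last layer, and it is the return. Its mean is $F(\xi)$. Give this POMDP the target $\mathbf 1$ and a logger that draws independent $\operatorname{Ber}(U^{-2})$ actions. Its overwrite cost is at most the scheme's cost.

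Let $P$ be this action law and $\|\cdot\|$ the $L_2(P)$ norm. Two schemes have squared Hellinger distance at most $2\|F-F'\|$. Apply (10) with $K=U^2$ and cost $\Omega+\varepsilon$. It gives a number $\zeta=U^{-O(Q)}\le1$ such that, for schemes of cost at most $\Omega+\varepsilon$,
$$
\|F-F'\|\le\zeta\quad\Longrightarrow\quad|F(\mathbf 1)-F'(\mathbf 1)|\le\varepsilon. \tag{16}
$$

### C.2 Estimation and compression

Under $P$, the probability of more than $k$ ones is at most $U^{-k}$. Let $w_h$ be the importance ratio at step $h$ of a logged trajectory. If $\xi$ has at most $k$ ones, the statistic $R\prod_{h:\xi_h=1}w_h$ lies in $[0,C_A^k]$ and has mean $F^\star(\xi)$.

Let $\tilde F$ be its empirical mean at these points and zero elsewhere. Take a sufficiently large $k=O(Q)$. With the stated sample size, Hoeffding's inequality and a union bound give
$$
\|\tilde F-F^\star\|\le\frac{\zeta}{8\sqrt H}
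$$
with probability at least $1-\delta$. We work on this event.

Given an order-$H$ tensor and a rank bound, the TT-SVD algorithm returns a matrix-product approximation within that bound. Its Frobenius error is at most $\sqrt{H-1}$ times the best possible, and its first $H-1$ cores are left-orthonormal (Oseledets, 2011, Thm. 2.2 and Cor. 2.4).

The tensor $\sqrt PF^\star$ is a matrix product of inner dimension at most $S+1$. Apply TT-SVD with this bound to $\sqrt P\tilde F$, and divide by $\sqrt P$. We obtain
$$
\hat F(\xi)=W_1(\xi_1)\cdots W_H(\xi_H),\qquad\|\hat F-F^\star\|\le\zeta/4 .
$$
The coordinates of each proper prefix product are orthonormal in $L_2(P)$. Each matrix processed has at most $2(S+1)$ rows and $(H+1)^k$ nonzero columns, so this step takes $U^{O(Q)}$ operations.

### C.3 Fitting a low-cost scheme

Put $\hat u_h=W_h(\xi_h)\cdots W_H(\xi_H)$ and $\hat u_{H+1}=1$. The *signature* of layers $h,\ldots,H$ of a scheme consists of $v_h$, the cost of these layers, and the second-moment matrix of $(1,u_h,\hat u_h)$ under $P$.

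A signature has $O(S^2)$ entries. Each is at most $\max\{H,4\}$ in absolute value, because orthonormality gives $\mathbb E\|\hat u_h\|_2^2=\|\hat F\|^2\le4$ for $h\le H$. Since $\xi_h$ is independent of later bits, the signature at $h$ is computable from layer $h$ and the signature at $h+1$.

Fix $\nu$ and the layers before some $h\le H$. Then
$$
F-\hat F=a(\xi_{<h})^\top(1,u_h,\hat u_h),
$$
where each coordinate of $a$ has $L_2(P)$ norm at most one. Thus $\|F-\hat F\|^2$ is linear in the second-moment matrix, with coefficients bounded by one. The cost of the earlier layers is $2H$-Lipschitz in $v_h$ for the sup norm. Exchanging two suffixes whose signatures agree entrywise within $\eta$ therefore changes both the squared error and the total cost by $O((S^2+H)\eta)$.

Work backward from $h=H$. Extend each stored suffix by every layer in an $\eta$-net, and keep one suffix in each $\eta$-cell of signature space. Finally append every initial distribution in an $\eta$-net. This takes $(U/\eta)^{O(S^2)}$ operations.

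Rounding the true scheme to the nets changes its function and its cost by at most $U^{O(1)}\eta$. At most $H$ suffix exchanges then turn it into a member of the final list. For $\eta=\zeta^2U^{-O(1)}$ small enough, the list therefore contains a scheme with cost at most $\Omega+\varepsilon$ and $\|F-\hat F\|\le\zeta/2$.

Both conditions can be checked from $\nu$ and the signature. Output $F(\mathbf 1)=\nu^\top v_1$ for any scheme that meets them. Then $\|F-F^\star\|\le\zeta$, and (16) proves Theorem 5. ∎
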